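# Tight Bounds on Shrinking Counterexamples in Exact Learning of $\mathcal{EL}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte, Konev and Ozaki showed that, for an $\mathcal{EL}$ terminology with $n$ names and concept expressions of size at most $k$, membership queries can shrink any positive counterexample to size $kn+1$ in polynomial time. We prove that this is a sharp threshold, with size counted in occurrences of names. For fixed $\varepsilon>0$ and large $n$ and $k$, reaching size $(1-\varepsilon)kn$ requires queries of total size $n^{\Omega(k)}$ in the worst case, while $n^{O(k)}$ suffices to test every possible axiom. The lower bound also holds for every learner whose hypotheses use only the target vocabulary and axioms of size at most $(1-\varepsilon)kn$. For the fragment $\mathcal{EL}_{lhs}$ we determine the whole trade-off: up to polynomial factors, shrinking or learning with a size limit $s>k$ costs $(1+n/s)^{\Theta(k)}$.

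## 1 Introduction

Exact learning treats the construction of an ontology as an interview [1, 10]. A knowledge engineer, the *learner*, knows the vocabulary, and a domain expert, the *oracle*, knows the axioms. The learner may ask whether an inclusion holds. It may also submit a draft, which the oracle accepts or refutes with a counterexample. Since a person has to read the drafts, their axioms should be about as short as the expert's own. Counterexamples, however, can be arbitrarily long.

Duarte, Konev and Ozaki [5] deal with long counterexamples by shrinking them. Suppose that the target terminology has $n$ names and concept expressions of size at most $k$. Their Lemma 4 turns a positive counterexample, in polynomial time, into one of size at most $kn+1$. This bound is the source of the exponent in the running time of their learning algorithm, on which the ExactLearner system [6] is built. It leaves a factor of $n$ unexplained, because some axiom of the target is always a counterexample of size at most $k+1$. Their experiments also show a gap: the average size of the largest concept rises from 2.7 in the targets to 31.3 in the learned ontologies.

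In this paper we show that, in the worst case, not even a constant factor can be removed from $kn$ without paying the price of exhaustive search, up to a constant in the exponent. We also find the cost of shrinking for the two standard fragments of terminologies and for general ontologies (Table 1).

| Targets | Size limit | Cost |
|---|---|---|
| $\mathcal{EL}_{rhs}$ | $s\ge k+1$ | polynomial |
| $\mathcal{EL}_{lhs}$ | $s\ge k+1$ | $(1+n/s)^{\Theta(k)}$ |
| terminologies | $s\ge kn+1$ | polynomial [5] |
| terminologies | $k+1\le s\le(1-\varepsilon)kn$ | $n^{\Theta(k)}$ |
| all $\mathcal{EL}$ ontologies | $2k\le s\le 2^{n/2}$ | $n^{\Theta(k)}$ |

**Table 1.** Worst-case cost of shrinking a counterexample to size $s$, up to polynomial factors, for fixed $\varepsilon$ and large $n,k$. Here $n$ counts both concept and role names, and terminologies may be cyclic.

The lower bounds need no complexity assumption and allow randomisation. They extend to all learners that keep to the target vocabulary and respect the size limit in their hypotheses, however many axioms they use. The $\mathcal{EL}_{lhs}$ bound is tight for such learners too. Thus a class that is learnable in polynomial time ceases to be so when the drafts must have short axioms. This happens already for propositional Horn formulas.

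**Related work.** Closest to our results is the theorem of Konev, Lutz, Ozaki and Wolter [10] that $\mathcal{EL}$ terminologies are not learnable with polynomially many queries of polynomial size. It does not address how far a counterexample can be shrunk. Two of our constructions borrow its device of hiding a word of roles in a full tree, and Lemma 3 adapts rules from [5, 10]. Our adversary answers according to a fixed theory that no admissible hypothesis expresses, as in the certificate method of [8]. Horn formulas are learnable in polynomial time [2], and the certificate bounds for them in [3] concern the number of clauses rather than their length. Lemma 5 uses counting arguments of the kind used for contagious sets in bootstrap percolation [7].

## 2 Preliminaries

**Description logic.** Concept expressions are built from $\top$ and concept names by $\sqcap$ and $\exists r$, where $r$ is a role name. We regard a concept expression $C$ as a finite tree, with a role name on each edge and a set $l_C(d)$ of concept names at each node $d$. The subtree rooted at $d$ is $C_d$. The *size* $|C|$ is the number of edges plus the number of label entries, and $|C\sqsubseteq D|=|C|+|D|$. For expressions other than $\top$ without redundant conjuncts, this is within a constant factor of the string length used in [5]. Our sharp constants refer to the present measure.

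An *ontology* is a finite set of inclusions $C\sqsubseteq D$. Entailment has its usual meaning and is decidable in polynomial time [4]. In a *terminology*, each inclusion has a concept name as one of its sides, and no concept name is the left side of two inclusions. A terminology is in $\mathcal{EL}_{lhs}$ if all its right sides are concept names, and in $\mathcal{EL}_{rhs}$ if all its left sides are. For $n\ge2$ and $k\ge1$, an *$(n,k)$-ontology* uses at most $n$ concept and role names, and both sides of each of its inclusions have size at most $k$.

To *attach* a tree at a node is to identify the root of a fresh copy with that node. Starting from $C$, we may repeatedly attach $F$ at a node satisfying $E$, for $E\sqsubseteq F\in\mathcal O$. Any model of $\mathcal O$ obtained as a limit of this process is a *canonical model* of $C$ and $\mathcal O$, and one always exists. We use the standard fact that $\mathcal O\models C\sqsubseteq D$ iff the root of such a model satisfies $D$, that is, iff $D$ has a root-preserving homomorphism into it [10].

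**Learning with a size limit.** An algorithm is given the vocabulary of a target $\mathcal O$. All queries and answers are in $\mathcal{EL}$ and use this vocabulary. A *membership query* asks whether $\mathcal O\models\beta$ for an inclusion $\beta$. An *equivalence query* submits a hypothesis $\mathcal H$. Unless $\mathcal H\equiv\mathcal O$, the reply is an inclusion entailed only by $\mathcal O$ (a *positive counterexample*) or only by $\mathcal H$ (a *negative* one).

- An *$s$-reducer* receives an ontology $\mathcal H$ with $\mathcal O\models\mathcal H$ and a positive counterexample. Using membership queries, it must output a positive counterexample of size at most $s$.
- An *$s$-learner* uses both kinds of queries and must output an ontology equivalent to $\mathcal O$. Its hypotheses and its output are arbitrary ontologies whose inclusions have size at most $s$.

The limit does not apply to membership queries. We may assume that it is respected on every run, by aborting otherwise. The *cost* of a run is the total size of its membership queries plus, for each equivalence query and for the output, the size of the largest inclusion in it. Our lower bounds are on cost, and hence also on running time. Our upper bounds are on running time, with each oracle call taking one step.

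A tree of size at most $k$ can be written with at most $2k$ symbols, using one closing bracket per edge. Hence there are at most $(n+2)^{2k}$ such trees. Given $k$, testing all inclusions between them yields an ontology equivalent to $\mathcal O$. This gives a $2k$-learner and a $2k$-reducer that run in time $n^{O(k)}$, up to polynomial factors. For terminologies the limit $k+1$ suffices.

## 3 Shrinking counterexamples

Throughout this section $\mathcal O$ is an $(n,k)$-terminology, and "entailed" means entailed by $\mathcal O$. An *$s$-cover* of an entailed inclusion $\alpha$ is a set of entailed inclusions of size at most $s$ that together imply $\alpha$. If $\alpha$ is a positive counterexample, then so is some member of any cover. Algorithm 1 computes covers by membership queries.

A node $d$ of $C$ is *closed* if $l_C(d)$ contains every concept name $A$ with $\mathcal O\models C_d\sqsubseteq A$. We call $C$ *closed* if all its nodes are, and *critical* if its root is the only node that is not. Adding all these names at all nodes gives a closed expression $C^*$, and $\mathcal O\models C_d\equiv C^*_d$ for every $d$.

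A *part* of $C$ results from deleting proper subtrees and label entries. A part $P$ is *active* if $\mathcal O\models P\sqsubseteq A$ for a concept name $A$ that is missing from the root label of $C$.

**Algorithm 1** Computing a cover

*Input:* an entailed inclusion $C\sqsubseteq D$. *Output:* a cover $\mathcal K$, initially empty.

1. While $C$ is not closed:
   - choose a deepest node $d$ that is not closed;
   - find a small active part $P$ of $C_d$ (Lemma 2) and a name $A\notin l_C(d)$ with $\mathcal O\models P\sqsubseteq A$;
   - add $P\sqsubseteq A$ to $\mathcal K$, and add $A$ to $l_C(d)$.
2. Match the root of $D$ with the root of $C$. Whenever $e$ is matched with $d$, treat each $r$-successor $e'$ of $e$ as follows:
   - if $\mathcal O\models C_{d'}\sqsubseteq D_{e'}$ for some $r$-successor $d'$ of $d$, match $e'$ with one such $d'$;
   - otherwise find $B\in l_C(d)$ with $\mathcal O\models B\sqsubseteq\exists r.D_{e'}$, and add a cover of this inclusion to $\mathcal K$ (Lemma 3).

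The algorithm rests on two properties of terminologies. Versions of both are known [5, 9].

**Lemma 1.**

*(a) Let $C$ be closed and $\mathcal O\models C\sqsubseteq\exists r.F$. Then either the root has an $r$-successor $d$ with $\mathcal O\models C_d\sqsubseteq F$, or there are a name $B$ in the root label, an inclusion $B\sqsubseteq G'\in\mathcal O$ and a conjunct $\exists r.G$ of $G'$ with $\mathcal O\models G\sqsubseteq F$.*

*(b) Every critical $C$ has an active part of size at most $k$. If $\mathcal O$ is in $\mathcal{EL}_{rhs}$, this part can be taken to be a single concept name.*

*Proof.* Extend the tree $C$ to an interpretation $\mathcal J$. For each node $d$, each $B\in l_C(d)$, each $B\sqsubseteq G'\in\mathcal O$ and each conjunct $\exists r.G$ of $G'$, add an $r$-edge from $d$ to the root of a fresh canonical model of $G$ and $\mathcal O$.

If a node $d$ of $C$ satisfies $E$ in $\mathcal J$, then $C_d$ has a part $P$ with $|P|\le|E|$ and $\mathcal O\models P\sqsubseteq E$. We show this by induction on $E$. It is clear for $\top$ and for names. For a conjunction, take the union of the two parts. For $\exists r.E'$, if the witnessing successor is in $C$, take the edge to it and the part found there. Otherwise take the single name $B$ that caused the successor to be added.

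No inclusion of $\mathcal O$ fails inside the added models. Suppose that $E\sqsubseteq E'\in\mathcal O$ fails at a node $d$ of $C$. If $E'$ has existential conjuncts, then $E$ is a name, and they hold at $d$ by construction. So some concept name $A$ that is a conjunct of $E'$ is missing from $l_C(d)$. By the previous paragraph, $C_d$ has a part of size at most $k$ that entails $A$. In particular, $d$ is not closed.

If $C$ is closed, then $\mathcal J$ is therefore a model of $\mathcal O$. Its root has an $r$-successor satisfying $F$, and the two kinds of successor give the two alternatives in (a). If $C$ is critical, its root lacks an entailed name, so $\mathcal J$ is not a model. The failure must be at the root, which gives (b). For $\mathcal{EL}_{rhs}$, the part obtained is the name $E$. □

**Left sides.** Fix an integer $b\ge1$ and divide the concept names into at most $\lceil n/b\rceil$ *blocks* of at most $b$ names each. Put
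$$N_b=\sum_{t\le k}\binom{\lceil n/b\rceil}{t}.$$
We apply two steps to a critical $C$. Activity always refers to the original root label.

*Pruning:* Delete subtrees for as long as an active part remains.

*Block desaturation:* Visit each node once, children before parents. At $d$, try the unions $U$ of $0,1,2,\dots$ blocks, in this order. Replace the label of $d$ by its intersection with the first $U$ that leaves an active part.

*Example 1.* Let $\mathcal O$ consist of $B_{i-1}\sqcap A_i\sqsubseteq B_i$ for $1\le i\le m$, and $B_m\sqsubseteq E$. The conjunction of all names other than $E$ is critical. Deleting names one at a time can end at $B_0\sqcap A_1\sqcap\dots\sqcap A_m$, from which no name can be removed. Block desaturation keeps a single block, since the block containing $B_m$ is among those it tries.

A choice at one node may destroy a small active part and force us to rely on a different one. The proof therefore compares all choices with a witness that survives to the end.

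**Lemma 2.** *For critical $C$, the two steps produce an active part of size at most $bk$ in time $N_b\cdot\mathrm{poly}(|C|,n)$.*

*Proof.* Deleting subtrees keeps closed nodes closed, so the pruned expression is critical. Call it $C$ again. Every active part of $C$ now contains all its nodes.

Let $P$ be the current part just before the root is visited. Obtain $\hat P$ by replacing $P_e$ with $P_e^*$ for every child $e$ of the root. The non-root nodes of $C$ are closed, so $\hat P$ is a part of $C$. It is critical and has the same root label as $C$. By Lemma 1(b), it has an active part $Y$ with $|Y|\le k$. Being an active part of $C$, this $Y$ contains all nodes.

Fix a node $d$, and let $U$ be the union of the blocks that meet $l_Y(d)$. Let $R$ be the expression that would result from trying $U$ during the visit to $d$. We claim that $\mathcal O\models R_e\sqsubseteq Y_e$ for every node $e$. If $e$ was visited before $d$, then so were its descendants. Hence $R_e=P_e$, which is equivalent to $\hat P_e$ under $\mathcal O$, and $Y_e$ is a part of $\hat P_e$. At every other node, $l_R(e)\supseteq l_Y(e)$, so the claim follows by induction from the leaves.

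Thus $R$ is active. The search at $d$ therefore stops with at most $|l_Y(d)|\le k$ blocks, after at most $N_b$ trials. The result has the same edges as $Y$ and at most $b$ times as many label entries. □

**Right sides.** To cover an entailed inclusion $B\sqsubseteq\exists r.F$, keep a list of inclusions of this form, starting with the given one. Apply the following rules to the nodes of their fillers $F$ until none applies.

*Saturation:* Add a missing concept name to a label, provided that the inclusion remains entailed.

*Merging:* Identify two $r'$-successors of a node, provided that the inclusion remains entailed.

*Splitting:* If $e$ is an $r'$-successor of $d$ and $\mathcal O\models B'\sqsubseteq\exists r'.F_e$ for some $B'\in l_F(d)$, add this inclusion to the list and delete the subtree at $e$ from $F$.

**Lemma 3.** *A $(kn+1)$-cover of an entailed $B\sqsubseteq\exists r.F$ can be computed in time $\mathrm{poly}(|F|,n)$. If $\mathcal O$ is in $\mathcal{EL}_{rhs}$, so can a $(k+1)$-cover.*

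*Proof.* Under each rule, the list remains entailed and still implies the given inclusion. The total number of edges never grows, and merging reduces it. Splitting lengthens the list, each of whose members has an edge. So there are at most $2(|F|+1)$ merges and splits, with at most $n(|F|+1)$ saturations in a row.

Let $B\sqsubseteq\exists r.F$ now denote a member of the final list. Lemma 1(a), applied to $B^*$, gives $\exists r.G$ of size at most $k$ with $\mathcal O\models B\sqsubseteq\exists r.G$ and $\mathcal O\models G\sqsubseteq F$. Working downwards, we define a map $h$ from $F$ to $G$ that preserves the root and the edges and satisfies $\mathcal O\models G_{h(d)}\sqsubseteq F_d$.

Suppose that $h$ is defined on the path to $d$. Induction along this path shows that replacing $F_d$ by any consequence of $G_{h(d)}$ leaves the inclusion entailed. As saturation does not apply,
$$l_F(d)=l_{G^*}(h(d)).\tag{1}$$
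For an $r'$-successor $e$ of $d$, apply Lemma 1(a) to $G^*_{h(d)}\sqsubseteq\exists r'.F_e$. By (1), the second alternative would allow splitting. So the first holds and supplies $h(e)$. Two successors of $d$ cannot have the same image, since merging would then apply.

Hence $h$ is injective. It follows that $\exists r.F$ has at most $k$ edges and at most $k$ non-root nodes, each with at most $n-1$ names. Its size is at most $kn$.

Now let $\mathcal O$ be in $\mathcal{EL}_{rhs}$. By Lemma 1(b), an expression is closed as soon as its labels respect all entailed inclusions between names. So by (1), $l_F(d)$ consists of the names entailed by single members of $l_G(h(d))$. Replace $l_F(d)$ by a minimal subset $S$ such that each name in $l_F(d)$ is entailed by a member of $S$.

Every $A\in S$ is entailed by some $A'\in l_G(h(d))$. In turn $A'$ is entailed by a member of $S$, which by minimality is $A$. So $A$ and $A'$ are equivalent. Distinct members of $S$ are inequivalent, whence $|S|\le|l_G(h(d))|$. After these replacements, $|\exists r.F|\le k$. Adding all entailed inclusions between names gives the cover. □

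Lemmas 2 and 3 yield the following bounds. The first restates Lemma 4 of [5] for covers and for our size measure.

**Theorem 1.** *Let $\mathcal O$ be an $(n,k)$-terminology with $\mathcal O\models\alpha$. Using membership queries, one can compute*

1. *a $(kn+1)$-cover of $\alpha$ in time $\mathrm{poly}(|\alpha|,n)$;*
2. *if $\mathcal O$ is in $\mathcal{EL}_{lhs}$, a $(bk+1)$-cover in time $N_b\cdot\mathrm{poly}(|\alpha|,n)$, for any integer $b\ge1$;*
3. *if $\mathcal O$ is in $\mathcal{EL}_{rhs}$, a $(k+1)$-cover in time $\mathrm{poly}(|\alpha|,n)$.*

*Proof.* Step 1 of Algorithm 1 takes at most $n(|C|+1)$ rounds, and in each of them $C_d$ is critical. Under the inclusions it records, the original $C$ implies the final, closed $C$. In Step 2, matched nodes satisfy $\mathcal O\models C_d\sqsubseteq D_e$, so $l_D(e)\subseteq l_C(d)$. The name $B$ exists by Lemma 1(a). Induction on $D$ then gives $\mathcal K\models\alpha$.

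For (1), take $b=n$, so that $N_b=2$. For (2), the second alternative of Lemma 1(a) is impossible, so Step 2 adds nothing. For (3), use single names as active parts in Step 1. □

Covers also allow us to impose a size limit on existing learners. Both $\mathcal{EL}_{lhs}$ and $\mathcal{EL}_{rhs}$ have polynomial time learners all of whose hypotheses are entailed by the target ([10]; for $\mathcal{EL}_{rhs}$ see also [5, Theorem 1]).

**Corollary 1.** *Given $k$ and $s\ge k+1$, the $(n,k)$-terminologies in $\mathcal{EL}_{lhs}$ have an $s$-reducer and an $s$-learner that run in time $(1+n/s)^{6k}$ times a polynomial in the sizes of the input, the target and the counterexamples. For $\mathcal{EL}_{rhs}$, polynomial time suffices.*

*Proof.* Put $b=\lfloor(s-1)/k\rfloor\ge s/(2k)$ and $x=n/s$, so that $\lceil n/b\rceil\le2kx+1$. If $x\le1$, then $N_b\le2^{2kx+1}\le2(1+x)^{2k}$. If $x>1$, then
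$$N_b\le x^k(1+1/x)^{2kx+1}\le x^ke^{3k}\le(1+x)^{6k}.$$
The reducer computes a cover and returns a member that $\mathcal H$ does not entail.

The learner simulates the known one, replacing each hypothesis $\mathcal H$, and the output, by the union $\mathcal H'$ of covers of its inclusions. Since $\mathcal O\models\mathcal H'\models\mathcal H$, every counterexample to $\mathcal H'$ is a positive counterexample to $\mathcal H$. Applying the reducer puts it into the syntactic form of the fragment, and we pass it to the simulated learner. □

## 4 Lower bounds

A family of targets *forces cost $Q$ at size $s$* if the following holds for every $s$-reducer and every $s$-learner, possibly randomised. For some member of the family, some valid input and some truthful oracle, the probability of succeeding at cost below $Q$ is less than $1/2$.

All three constructions use one adversary. It reveals a long inclusion $\alpha$ whose short consequences are already known.

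**Lemma 4.** *Let $\mathcal O_*=\mathcal H_0\cup\{\alpha\}$, and let $(\mathcal O_w)_{w\in W}$ be a finite family with a common vocabulary that includes that of $\mathcal O_*$. Suppose that:*

- *(C1) $\mathcal H_0\not\models\alpha$, and $\mathcal O_w\models\mathcal O_*$ for all $w$;*
- *(C2) every inclusion of size at most $s$ entailed by $\mathcal O_*$ is entailed by $\mathcal H_0$;*
- *(C3) if $\mathcal O_*\not\models\beta$, then $\mathcal O_w\models\beta$ for at most a fraction $\eta|\beta|$ of all $w$.*

*Then the family forces cost $1/(2\eta)$ at size $s$. For reducers, the input is $(\mathcal H_0,\alpha)$.*

*Proof.* Fix the algorithm's random choices and simulate an oracle as follows. Answer membership queries according to $\mathcal O_*$, and *record* those answered negatively. Given a hypothesis $\mathcal H$, return $\alpha$ if $\mathcal H\not\models\alpha$. Otherwise some $\beta\in\mathcal H$ is not entailed by $\mathcal O_*$, since (C2) would else give $\mathcal H_0\models\mathcal H\models\alpha$. Return and record the first such $\beta$.

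Treat a learner's output as one more hypothesis. A reducer's output is wrong if $\mathcal H_0$ entails it. Otherwise, by (C2), $\mathcal O_*$ does not entail it, and we record it.

Stop before the cost reaches $1/(2\eta)$. The total size of the recorded inclusions is at most the cost. By (C3), more than half of the $\mathcal O_w$ entail none of them. For these targets all the answers are truthful, and the output, if there is one, is wrong.

Equip each $\mathcal O_w$ with an oracle that gives the simulated answer whenever it is truthful, and some fixed truthful answer otherwise. These oracles do not depend on the random choices. Averaging over those choices and over $w$ proves the lemma. □

**Terminologies.** The target will justify nearly $kn$ label entries by a single hidden expression. Any proper subset of these entries can be obtained without it.

Let $m,p,t\ge1$ and $q\ge2$. The vocabulary consists of the concept names $B,M,A_1,\dots,A_m,X_1,\dots,X_q$ and the role names $r,r_1,\dots,r_q$. Put
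$$\mathcal M=\{X_a\sqsubseteq X_{a+1}\sqcap\exists r_a.X_1\mid 1\le a\le q\},\qquad X_{q+1}=X_1.$$
Let $W=\{r_1,\dots,r_q\}^t$. For $w\in W$, write $\exists w$ for the corresponding sequence of $t$ quantifiers, and define
$$\mathcal O_w=\mathcal M\cup\{B\sqsubseteq\exists r^p.(X_1\sqcap\exists w.M)\}\cup\{\exists r^j.\exists w.M\sqsubseteq A_i\mid 0\le j<p,\ 1\le i\le m\}.$$
This is an $(m+2q+3,\;p+t+2)$-terminology.

Let $L$ be a path of $p$ edges labelled $r$. Its root has an empty label, every other node carries $A_1,\dots,A_m$, and the last node also carries $X_1$. For $1\le j\le p$ and $1\le i\le m$, obtain $L_{j,i}$ from $L$ by deleting $A_i$ at depth $j$. Set
$$\alpha=(B\sqsubseteq L),\qquad \mathcal H_0=\mathcal M\cup\{B\sqsubseteq L^-\},$$
where $L^-$ is the conjunction of all $L_{j,i}$.

A word *occurs* in an expression if it is the sequence of roles on some downward path. Such a path is determined by its length and its last edge. So at most $|\beta|$ words of length $t$ occur in an inclusion $\beta$.

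*Claim.* Conditions (C1)–(C3) hold for every $s<pm$, with $\eta=q^{-t}$.

*Proof.* The *mask* is the infinite tree in which every node carries $X_1,\dots,X_q$ and has exactly one $r_a$-successor for each $a$. For $K$ equal to $L$, $L^-$ or some $L_{j,i}$, build $\mathcal I(C,K)$ from $C$ in two stages. First attach $K$ at every node carrying $B$. Then attach the mask at every node carrying some $X_a$. This is a canonical model of $C$ and $\mathcal M\cup\{B\sqsubseteq K\}$. Note that $\mathcal O_*$ is equivalent to $\mathcal M\cup\{\alpha\}$.

(C1) On the path that $\mathcal O_w$ requires below an instance of $B$, the node at depth $j\ge1$ satisfies $\exists r^{p-j}.\exists w.M$, and hence every $A_i$. So $\mathcal O_w\models\mathcal O_*$. In $\mathcal I(B,L^-)$, every $r$-path of length $p$ from the root lacks a label entry of $L$. So $\mathcal H_0\not\models\alpha$.

(C2) Let $\mathcal O_*\models C\sqsubseteq D$ with $|D|<pm$, and fix a root-preserving homomorphism from $D$ to $\mathcal I(C,L)$. Call $(j,i)$ *used* if a node of $D$ carrying $A_i$ is mapped to the node at depth $j$ of some attached copy of $L$. Each label entry of $D$ uses at most one pair, so some pair $(j,i)$ is unused. The same map is then a homomorphism into $\mathcal I(C,L_{j,i})$. Hence $\mathcal H_0\models C\sqsubseteq D$.

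(C3) Suppose that $\mathcal O_*\not\models C\sqsubseteq D$ and that $w$ occurs in neither $C$ nor $D$. It suffices to show that $\mathcal O_w\not\models C\sqsubseteq D$. In $\mathcal I(C,L)$, consider the mask attached at the last node of each copy of $L$, and add $M$ at the end of the $w$-path from its root. Call the resulting tree $\mathcal I_w$.

Since $w$ does not occur in $C$, the nodes satisfying $\exists w.M$ are exactly the last nodes of the copies of $L$. For $j<p$, every node satisfying $\exists r^j.\exists w.M$ is therefore a non-root node of such a copy, and it carries all $A_i$. It follows that $\mathcal I_w\models\mathcal O_w$.

The root satisfies $C$. A root-preserving homomorphism from $D$ would have to use a new occurrence of $M$, as there is none into $\mathcal I(C,L)$. The path leading to that occurrence ends in $w$, so $w$ would occur in $D$. Thus the root does not satisfy $D$. □

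**Theorem 2.** *Let $0<\varepsilon<1$, $k\ge18/\varepsilon$ and $n\ge100/\varepsilon^2$. There is a family of $(n,k)$-terminologies that forces cost $\frac12n^{\varepsilon k/6}$ at every size $s\le(1-\varepsilon)kn$. With only three role names, cost $\frac12\,2^{\varepsilon k/3}$ can be forced. The targets and the reducer's input have size polynomial in $n$ and $k$.*

*Proof.* Take $t=\lceil\varepsilon k/3\rceil$ and $p=k-t-2$. Take $q=\lceil\sqrt n\rceil$ for the first bound and $q=2$ for the second, and put $m=n-2q-3$. The assumptions give $t+2\le\varepsilon k/2$ and $2q+3\le\varepsilon n/2$. Hence
$$pm\ge(1-\varepsilon/2)^2kn>(1-\varepsilon)kn.$$
By the Claim and Lemma 4, the family forces cost $q^t/2$. Finally, $|\mathcal O_w|=O(k^2n)$, $|\mathcal H_0|=O(k^2n^2)$ and $|\alpha|\le kn$. □

The size limit is the only source of difficulty in this family. A learner that submits $\mathcal M\cup\{\alpha\}$ receives, by the proof of (C3), a counterexample in which $w$ occurs. It can then identify $w$ by asking $B\sqsubseteq\exists r^p.\exists w'.M$ for each $w'\in W$ that occurs there.

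**The fragment $\mathcal{EL}_{lhs}$.** Masks are not available in this fragment. Instead we hide a small set of names behind a threshold: large sets of names imply every name, and small sets do not. A threshold circuit with named gates would not serve, because the name of its output gate would alone imply everything. We need a threshold without auxiliary names.

Let $\Phi$ be a set of inclusions between conjunctions of names from a set $V$. Call $S\subseteq V$ *stable* if $\Phi$ derives no further name from it. Write $\langle S\rangle$ for the least stable superset of $S$.

**Lemma 5.** *Let $|V|=v$, $0<\delta\le1/2$ and $\delta^3v\ge600$. There is a set $\Phi$ of at most $5v/\delta^3$ inclusions with vocabulary $V$, each with two or three distinct names on the left and one on the right, such that:*

*(i) every stable $S\ne V$ has fewer than $\delta v$ elements;*

*(ii) if $|S|\le\delta^3v/600$, then $\langle S\rangle\ne V$.*

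*Proof.* Put $u=\lceil4/\delta^3\rceil+1\le5/\delta^3$. For each $Z\in V$, draw $u$ triples $(Z_1,Z_2,Z_3)$ uniformly from $V^3$, all independently, and include $Z_1\sqcap Z_2\sqcap Z_3\sqsubseteq Z$ for each. The probability that some triple has three equal entries is at most $u/v\le1/120$.

For (i), fix $S$ with $|S|=\pi v$, where $\delta\le\pi<1$, and put $j=v-|S|$. This set is stable with probability $(1-\pi^3)^{uj}$, and
$$(1-\pi^3)^u\le3(1-\pi)\,e^{-\delta^3(u-1)}\le3e^{-4}j/v.$$
There are at most $(ev/j)^j$ sets of this size. So (i) fails with probability at most $\sum_{j\ge1}(3e^{-3})^j<1/5$.

For (ii), put $g=\lfloor\delta^3v/600\rfloor$, so that $1\le g\le v/2$. If (ii) fails, then $\langle S\rangle=V$ for some $S$ with exactly $g$ elements. Let $S'$ consist of the first $g$ new names in a derivation from $S$. Each name in $S'$ has one of its triples inside $S\cup S'$. A union bound over $S$ and $S'$ bounds the probability of this by
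$$\binom vg^2\bigl(u(2g/v)^3\bigr)^g\le(8e^2ug/v)^g\le(8e^2/120)^g<1/2.$$
The three failure probabilities sum to less than $1$. □

**Theorem 3.** *Let $n\ge5000$, $k\ge3$ and $s\ge1$. There are families of $(n,k)$-terminologies in $\mathcal{EL}_{lhs}$ that force, at size $s$,*

1. *cost $\frac12(1+n/s)^{k/15}$ if $s\le n/5000$, using no role names;*
2. *cost $\frac12(1+n/s)^{k/45000}$ if $n/5000<s\le kn/20000$, using one role name.*

*The targets and the reducer's input have size $O(n^2+kn)$.*

*Proof.* Let $v=n-2$, so that $v/4800\ge n/5000\ge1$. Take $V$ and $\Phi$ from Lemma 5, and a concept name $A\notin V$. The parameters $\delta$, $p$ and $t$ are chosen below.

For $S\subseteq V$, let $L_S$ be an $r$-path with $p$ nodes, each labelled $S$. Let $W=V^t$, and let $S_w$ be the set of entries of $w\in W$. Define
$$\mathcal H_0=\Phi,\qquad\alpha=(L_V\sqsubseteq A),\qquad\mathcal O_w=\Phi\cup\{L_{S_w}\sqsubseteq A\}.$$
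Then $|L_{S_w}|\le p(t+1)-1$, and (C1) is immediate.

Given $C$, put $\lambda(d)=\langle l_C(d)\cap V\rangle$. Adding $\lambda(d)$ to the label of each node $d$ gives a canonical model for $\Phi$. To obtain one for $\mathcal O_w$, also add $A$ at the start of every path of $p$ nodes that all have $\lambda(d)\supseteq S_w$. For $\mathcal O_*$, the condition is $\lambda(d)=V$.

By Lemma 5(ii), a path of the latter kind requires more than $p\delta^3v/600$ label entries in $C$. Without such a path, the models for $\mathcal O_*$ and $\Phi$ coincide. So (C2) holds whenever $s\le p\delta^3v/600$.

The models for $\mathcal O_w$ and $\mathcal O_*$ differ only if some node has $S_w\subseteq\lambda(d)\ne V$. Such a node has a nonempty label in $C$, so there are at most $|C|$ candidates. By Lemma 5(i), each accounts for at most a fraction $\delta^t$ of all $w$. So (C3) holds with $\eta=\delta^t$.

For (1), take $p=1$, $t=k$ and $\delta=(600s/v)^{1/3}\le1/2$. As $v/s\ge4800$, we have $1+n/s\le2v/s\le(v/(600s))^5$. Hence $\delta^{-t}\ge(1+n/s)^{k/15}$.

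For (2), take $\delta=1/2$, $p=\lceil5000s/n\rceil$ and $t=\lfloor k/p\rfloor-1$. Then $s\le pv/4800$ and $p\le10000s/n\le k/2$. It follows that $t\ge k/(3p)\ge kn/(30000s)$. Since $1+x\le2^{3x/2}$ for $x\ge0$, we get $\delta^{-t}\ge(1+n/s)^{k/45000}$.

In both cases $p(t+1)-1\le k$, and Lemma 4 applies. □

For $s>kn/20000$, the quantity $(1+n/s)^k$ is bounded by a constant. So Theorem 3 and Corollary 1 give the $\mathcal{EL}_{lhs}$ row of Table 1 for all $s>k$. In particular, size $O(kn/\log n)$ can be reached in polynomial time. When $k=\omega(\log n)$ and $k\le n$, size $o(kn/\log n)$ cannot.

The construction also works in the model of [2], where membership queries and counterexamples are truth assignments.

**Corollary 2.** *Let $k\ge3$ and $1\le s\le n/5000$. Consider definite Horn formulas with at most $n$ variables, $O(n^2)$ clauses and at most $k$ premises per clause. Suppose that an algorithm learns them with probability at least $1/2$, using CNF hypotheses over the same variables with at most $s$ literals per clause. Then it needs at least $\frac12(1+n/s)^{k/15}$ queries in the worst case, counting its output as a query.*

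*Proof.* Read the family of Theorem 3(1) as Horn formulas, and identify an assignment with its set of true variables. Answer membership queries according to $\mathcal O_*$. If a hypothesis accepts the assignment $V$, return $V$, which every target rejects.

Otherwise some clause of the hypothesis is false at $V$. Its negated variables form a set $S\subseteq V$ with $|S|\le s$, and its only possible positive literal is $A$. Return $\langle S\rangle$. This assignment falsifies the clause, and by Lemma 5(ii) it satisfies $\mathcal O_*$.

Each answer is untruthful only for those $w$ with $S_w$ inside one stable proper subset of $V$. These form at most a fraction $\delta^k$ of $W$. The averaging argument of Lemma 4 completes the proof. □

**General ontologies.** When both sides of an inclusion may be complex, hidden expressions can be derived from one another. Then no size bound polynomial in $n$ and $k$ can be reached in polynomial time.

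**Theorem 4.** *Let $n,k\ge25$ and $1\le s\le2^{n/2}$. There is a family of $(n,k)$-ontologies of size $O(kn)$ that forces cost $\frac12n^{k/5}$ at size $s$. The reducer's input has size $O(s+n)$.*

*Proof.* Let $q=\lceil\sqrt n\rceil$, $t=\lfloor k/2\rfloor-2\ge2k/5$ and $W=\{r_1,\dots,r_q\}^t$. Let $m$ be least with $2^m>s$. Put $\mathcal H_0=\{\top\sqsubseteq\exists r_a.\top\mid1\le a\le q\}$. Writing $E_i$ for $\exists w.M_i$, let $\mathcal O_w$ extend $\mathcal H_0$ by
$$B\sqsubseteq E_0,\qquad \exists r.E_i\sqcap\exists r'.E_i\sqsubseteq E_{i+1}\quad(0\le i<m),\qquad E_m\sqsubseteq A.$$
There are $m+q+5\le n$ names, and all expressions have size at most $2(t+2)\le k$. Define $K_0=B$ and $K_{i+1}=\exists r.K_i\sqcap\exists r'.K_i$, and let $\alpha=(K_m\sqsubseteq A)$. By induction $\mathcal O_w\models K_i\sqsubseteq E_i$, which gives (C1).

A canonical model of $C$ and $\mathcal H_0$ is obtained by attaching an unlabelled mask at every node of $C$. Adding $A$ at the nodes that satisfy $K_m$ gives one for $\mathcal O_*$. Distinct nodes of $K_m$ are reached by distinct role sequences, so every homomorphism from $K_m$ into a tree is injective. If $|C|\le s<2^m$, then $C$ has too few edges for any node to satisfy $K_m$. This proves (C2).

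For (C3), suppose that $\mathcal O_*\not\models C\sqsubseteq D$ and that $w$ occurs in neither side. Take the canonical model for $\mathcal O_*$. For every $i$ and every node $d$ satisfying $K_i$, add $M_i$ at the end of the $w$-path from $d$ in its mask. Since $w$ does not occur in $C$, the expressions $E_i$ and $K_i$ now hold at the same nodes. So we have a model of $\mathcal O_w$. Since $w$ does not occur in $D$, no root-preserving homomorphism from $D$ reaches a new label entry, and the root still fails $D$. Thus (C3) holds with $\eta=q^{-t}\le n^{-k/5}$, and Lemma 4 applies. □

## 5 Conclusion

We showed that the bound $kn+1$ of [5] is asymptotically optimal for polynomial time, including its leading constant. For $\mathcal{EL}_{lhs}$, polynomial time saves a logarithmic factor and in general no more. For $\mathcal{EL}_{rhs}$, it saves the whole factor $n$. These are worst-case results for growing $k$, and they do not preclude short hypotheses on benchmarks with very small concepts.

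Two questions remain. The $n^{\Omega(k)}$ bound of Theorem 2 uses about $\sqrt n$ role names, and we do not know whether it holds near the threshold with a bounded number of them. Our lower bounds for learners also restrict every hypothesis. If only the final ontology must have short axioms, these can be found by offline search once the target has been learned, and the additional difficulty is purely computational.
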